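\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rf}{R_{\mathrm{fil}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\title{On the Risk of Optimal Bayesian Feature Selection\\
with Many Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Bayesian feature selection (OBFS) averages over all ways of grouping
features into correlated blocks. We determine its Bayes risk when the number of
features, $p$, is large and the sample size, $n$, is arbitrary. For every block
likelihood, the risk with $N$ blocks of size at most $k$ is the value of a
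variational problem on a single block, up to an additive error $\epsilon$ and a
factor in $N$ that is polynomial in $k/\epsilon$. For Gaussian blocks of bounded
size, polynomially many single-block computations give the posterior probabilities
of OBFS with vanishing average error, at every sample size. Under conjugate priors
we find the limiting ratio between the errors of OBFS and of the best univariate
filter. For the uniform prior on feature partitions, this ratio drops from one to
zero at $n=2\log p/\log\log p$.
\end{abstract}

\section{Introduction}

A biomarker discovery study typically measures tens of thousands of features on
dozens or hundreds of subjects. The features act in correlated families, so a
feature that is uninformative alone may be exposed by its relatives. Yet
univariate filters, which ignore all correlations, are hard to beat in
practice~\citep{haury}. The families are unknown, and a small sample contains far
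more spurious correlations than real ones.

\emph{Optimal Bayesian feature selection} (OBFS) treats this uncertainty exactly.
It models the features as independent blocks, each ``good'' or ``bad,'' and sums
over all feature partitions to find the posterior probability that each feature is
good. \emph{Optimal Bayesian feature filtering} (OBF) is the version with blocks
of size one~\citep{fd19}. \citet{fd20} proved that, for a fixed set of features
and $n\to\infty$, OBFS selects every feature joined to a discriminating feature by
a chain of correlation. They also note that it can be evaluated for only about ten
features, so that heuristics are used instead~\citep{fd18}. This leaves three
questions for the studies that OBFS was built for. How small is its error? When is
it better than a filter? Can its accuracy be reached without enumerating
partitions?

We address these questions for data drawn from the model. Our main result,
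Theorem~\ref{thm:main}, says that OBFS performs like an observer who is handed the
blocks broken into fragments and labels each fragment separately. The fragments
are as unhelpful as they can be, subject to the dependence among them being too
weak to stand out among $N$ blocks. The theorem is non-asymptotic, holds for any
likelihood, and determines $\log N$ to first order for blocks as large as
$N^{o(1)}$. Theorem~\ref{thm:alg} gives explicit fragments, and a rule that finds
them in polynomial time when blocks are bounded. Theorem~\ref{thm:gauss} shows
that in Gaussian models this rule reproduces the posterior probabilities of OBFS,
and identifies their limit. Theorem~\ref{thm:conj} gives the exact asymptotic gain
of OBFS over OBF under conjugate priors.

Block-diagonal covariances have been studied in high dimension by \citet{dg} and
\citet{broto}, with the goal of estimating the density or recovering all blocks.
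The value of dependence in multiple testing has been studied when it is
known~\citep{hr} or comes from a common factor~\citep{gc}. The closest results are
on database alignment~\citep{cmk,dck}. In particular, \citet{wh} show that almost
exact recovery of a multi-view matching becomes possible when the shared
information of an object exceeds the logarithm of the number of objects, and that
below this threshold the clusters of \citet{chan} describe which correspondences
can be recovered. The same clusters appear in Theorem~\ref{thm:gauss}(b), and we
claim no novelty for their role in recovery. A recovery threshold does not
determine the selection risk, since the posterior could pool weak evidence from
many candidate groups without identifying any. We show that such pooling gains
nothing. We also allow unknown and heterogeneous block parameters, and
Theorem~\ref{thm:main} needs no concentration of the likelihood.

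Our notion of spread is modeled on the one used for thresholds of random
sets~\citep{fknp}, which \citet{lee} connect to the estimation error for one
planted structure in independent noise. Here the noise consists of the other
blocks. A block has $2^k$ subsets that can take part in false groups, so a union
bound loses a factor exponential in $k$. We avoid this loss with a slow random
merging process whose history reveals almost nothing beyond the data.

\section{Optimal Bayesian Feature Selection with Many Blocks}

The sample has $n_0=\lfloor\rho_0n\rfloor$ points in class $0$ and $n_1=n-n_0$ in
class $1$, where $\rho_0,\rho_1>0$ are fixed with sum one. The \emph{data} of a
feature is the vector of its $n$ values. A \emph{block} consists of a label $Z$
($1$ for good, $0$ for bad), a size $K\in\{1,\ldots,k\}$, and the data of $K$
features. Given $(Z,K)$, the data have a density that is symmetric in the
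features, with any parameters integrated out. We draw $N$ independent blocks and
list their $p$ features in uniformly random order. Only the list is observed, and
$N$ and the law of a block are known. The induced prior on feature partitions with
$N$ blocks is proportional to $\prod_A|A|!\,\Prob(Z=z_A,K=|A|)$, where $z_A$ is
the label of block $A$.

Let $Z_f$ be the label of the block containing feature $f$, and let $\pi^*(f)$ be
the posterior probability that $Z_f=1$. A rule outputs a number $a_f$ for each
feature, and its \emph{risk} is
\[
\frac{1}{N\,\E K}\,\E\sum_f(a_f-Z_f)^2 .
\]
Under \emph{counting loss} we require $a_f\in\{0,1\}$. The best rule then selects
$\{f:\pi^*(f)>1/2\}$, which is OBFS under the maximum number correct criterion.
Under \emph{quadratic loss} we allow $a_f\in[0,1]$. The best rule is then
$\pi^*(f)$, and any other rule has excess risk
\begin{equation}\label{eq:pyth}
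\frac{1}{N\,\E K}\,\E\sum_f(a_f-\pi^*(f))^2 .
\end{equation}
For either loss, $R(N)$ is the least risk, and $\Rf$ is the least risk of a
filter, in which $a_f$ depends only on the data of $f$. By symmetry, a risk equals
the expected loss on the first block divided by $\E K$. Since a list can be padded
with simulated blocks, $R(N)$ is nondecreasing.

Theorems~\ref{thm:main} and~\ref{thm:alg} use nothing more, and hold for data in
any standard Borel space with a $\sigma$-finite dominating measure. In a
\emph{Gaussian model}, each block has random parameters
$\theta=(\mu_0,\Sigma_0,\mu_1,\Sigma_1)$ with $\Sigma_y$ positive definite, and
given $\theta$ its sample points are independent and $\mathcal N(\mu_y,\Sigma_y)$
in class $y$. The \emph{conjugate model} is that of \citet{fd20} with
hyperparameters $\kappa^A=|A|-1+\delta$, $S^A=I$, $m^A=0$ and $\nu^A=\nu$, for
fixed $\delta,\nu>0$. Thus $\Sigma$ is inverse-Wishart with $|A|-1+\delta$ degrees
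of freedom and scale $I$, and $\mu\mid\Sigma\sim\mathcal N(0,\Sigma/\nu)$. A bad
block uses one such draw for both classes and a good block uses two independent
draws. We take $Z$ to be a fair coin independent of $K$. The best filter is then
OBF.

We use three standard properties of the conjugate prior~\citep{dawid,gh}. First,
it is preserved when features are deleted. Hence a subset $S$ of a block with
label $z$ has a marginal density $\ell_z(S)$ that does not depend on $K$; we put
$\ell=(\ell_0+\ell_1)/2$. Second, the mean and variance of one feature are
independent of the intercepts, slopes and residual covariance in the regression of
the other features on it. Third, take $a$ features on $n'$ points that share one
draw, and multiply each data vector by $(I+\mathbf 1\mathbf 1^T/\nu)^{-1/2}$. The
resulting $n'\times a$ matrix $Y$ has density
\begin{equation}\label{eq:t}
c_0\cdots c_{a-1}\,|I+YY^T|^{-(n'+\delta+a-1)/2},\qquad
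c_i=\pi^{-n'/2}\,\frac{\Gamma((n'+\delta+i)/2)}{\Gamma((\delta+i)/2)} .
\end{equation}
Equivalently, its columns are independent $\mathcal N(0,W^{-1})$ given an
$n'\times n'$ Wishart matrix $W$ with $n'-1+\delta$ degrees of freedom and scale
$I$.

\section{Risk}

We begin with the single-block quantities that govern the risk. We identify a set
of features with the unordered collection of their data, and write $dS$ for the
measure that equals $1/s!$ times the product measure on collections of size
$s\ge1$. Define $w$ by $\E\sum_S\phi(S)=\int\phi w\,dS$, where the sum runs over
the non-empty subsets of one block. Then $1\le\int w\,dS\le2^k$.

\begin{mydef}
A \emph{fragmentation}, $Q$, is a random partition of one block, which may depend
on the block in any way. Its parts are \emph{fragments}. Its \emph{intensities}
$v_j$ and its \emph{separate risk} $r(Q)$ are defined by
\[
\E\sum\phi(S_1,\ldots,S_j)=\int\phi\,v_j\,dS_1\cdots dS_j,\qquad
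r(Q)=\frac{1}{\E K}\min_d\E\sum_{S\in Q}|S|\,(d(S)-Z)^2,
\]
where the first sum runs over ordered $j$-tuples of distinct fragments.
\end{mydef}

The intensities exist and satisfy $v_j\le w(S_1\cup\cdots\cup S_j)$. Split
$v_1=v^0+v^1$ and $w=w^0+w^1$ according to the label. The best $d(S)$ minimizes
$d^2v^0(S)+(1-d)^2v^1(S)$. The fragmentation into singletons has separate risk
$\Rf$, and any two fragmentations satisfy
\begin{equation}\label{eq:couple}
|r(Q)-r(Q')|\le k\,\Prob(Q\ne Q').
\end{equation}

\begin{mydef}
A fragmentation is \emph{$\tau$-spread} if there is a probability density $u$ with
\[
v_j(S_1,\ldots,S_j)\le\tau^{j-1}u(S_1)\cdots u(S_j)\quad\text{for all }j\ge2 .
\]
Let $\bar r(\tau)$ be the supremum of $r(Q)$ over all $\tau$-spread
fragmentations.
\end{mydef}

Leaving the block whole is always $\tau$-spread, and $\bar r$ is nondecreasing.
Our main result says that $R(N)$ is essentially $\bar r(N)$. Its constants do not
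depend on the law of a block, and in particular not on $n$.

\begin{mythm}\label{thm:main}
For any law of a block of size at most $k$, either loss, and any $1\le M\le N$,
\[
\bar r(N/M)-5k^3M^{-1/8}\;\le\;R(N)\;\le\;\bar r(NM)+5k^4M^{-1/2}.
\]
\end{mythm}

\begin{proof}
Steps 1 and 2 prove the lower bound by showing that pooled spread fragments look
independent. For the upper bound, Step 3 builds a spread fragmentation by random
merging, Step 4 shows that the merging reveals little, and Step 5 simulates it.

\step1 The lower bound is trivial unless $M\ge16$. Let $\tau=N/M$ and
$\epsilon=M^{-1/4}\le1/2$, and let $Q$ be $\tau$-spread with density $u$. Fragment
all blocks independently. A block with label $z$ and $m$ fragments has \emph{type}
$(z,m)$, as does each of its fragments. There are at most $2k$ types. For a type
of probability $b>0$, let $P$ be the law of the $m$ fragments in uniformly random
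order, let $P_1$ be its first marginal, and put $\xi=(1-\epsilon)P_1+\epsilon u$.
Let $\mathbb P$ be the law of the unordered collection of all typed fragments. Let
$\mathbb P'$ be the law under which the fragments of different types form
independent Poisson processes with intensities $Nbm\xi$. We claim that
\begin{equation}\label{eq:kl}
\KL(\mathbb P\,\|\,\mathbb P')\le10k^{5/2}N\epsilon .
\end{equation}

Condition on the number of blocks of each type, and let $L$ be this number for a
given type. Relative to products of $\xi$, the marginal densities of $P$ are at
most $1/(1-\epsilon)$ in one coordinate, and at most
$\tau^{j-1}/(b\epsilon^j)\le(\tau/(b\epsilon^2))^{j-1}$ in $j\ge2$ coordinates. By
Lemma~\ref{lem:shuffle}, the $mL$ fragments of this type have divergence at most
$2Lk\epsilon+2k^{3/2}\sqrt{\tau L/b}/\epsilon$ from independent draws of $\xi$.
Since $\E L=Nb$, the expected sum over types is at most $6k^{5/2}N\epsilon$.

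It remains to compare the counts. From $\log x\le x-1$ and
$a!\le e\sqrt a\,(a/e)^a$ for $a\ge1$,
\[
-\log(e^{-\mu}\mu^a/a!)\le(a-\mu)^2/\mu+\sqrt a\qquad(a=0,1,\ldots).
\]
For $a=mL$ and $\mu=mNb$, the right side has mean at most $k+\sqrt{kN}$. The
counts therefore contribute at most $2k(k+\sqrt{kN})\le4k^2N\epsilon$, which
proves~\eqref{eq:kl}.

\step2 The output $a_f$ of OBFS depends only on the data of $f$ and the unordered
list, so it is a function of the untyped fragments. Extend it arbitrarily to all
collections. Under $\mathbb P'$, the labels are independent given the untyped
fragments, and the label of $S$ has a law depending only on $S$. Let $d(S)$ be the
best action for that law, and put
\[
G=\sum_S\sum_{f\in S}\big[(a_f-Z_f)^2-(d(S)-Z_f)^2\big],\qquad V=\sum_S|S|^2 .
\]
Under $\mathbb P'$ and given the untyped fragments, the inner sums are
independent, lie in $[-|S|,|S|]$, and have nonnegative means. Hoeffding's lemma
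gives $\E_{\mathbb P'}\exp(-\beta G-\beta^2V/2)\le1$ for $\beta>0$. Under
$\mathbb P$ we have $V\le k^2N$, so the variational formula for the divergence
gives $-\beta\E G\le\KL(\mathbb P\|\mathbb P')+\beta^2k^2N/2$. Optimizing $\beta$
and using~\eqref{eq:kl}, we get $\E G\ge-5k^3NM^{-1/8}$. The expected total loss
of $d$ is at least $N\,\E K\,r(Q)$, and the lower bound follows.

\step3 The upper bound is trivial unless $M\ge2k^4$. Put $t=NM/k^3\ge2kN$ and
$\lambda=2^{-k}$. Start with one block split into singletons, and repeat the
following round. Let $v_j$ be the intensities of the current fragmentation. Call a
family of $j\ge2$ fragments \emph{heavy} if
\begin{equation}\label{eq:heavy}
v_j(S_1,\ldots,S_j)>j!\,t^{j-1}v_1(S_1)\cdots v_1(S_j),
\end{equation}
and \emph{critical} if it is heavy and has no heavy proper subfamily. In each
round these are deterministic conditions on the data of the family. Let $D$ be the
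expected number of critical families in the block. If $D\le1/t$, stop. Otherwise
mark each critical family independently with probability $\lambda$, and merge all
fragments that are connected by marked families.

A block with $c\le2^k$ critical families loses at least one fragment with
probability $1-(1-\lambda)^c\ge\lambda c/2$. It can lose at most $k-1$ in all, so
\begin{equation}\label{eq:budget}
\sum_{\text{rounds performed}}\lambda D\le2k .
\end{equation}
Hence the process stops after a finite, deterministic number of rounds. Call the
result $Q^\circ$. Every heavy family contains a critical one, so $Q^\circ$ has a
heavy family with probability at most $1/t$. Let $Q'$ leave the block whole on
that event and equal $Q^\circ$ otherwise. For $j\ge2$, the intensities of $Q'$ are
at most the right side of~\eqref{eq:heavy}. As $j!\le k^{j-1}$ for $j\le k$ and
$1\le\int v_1\le k$, $Q'$ is $k^3t$-spread with $u=v_1/\int v_1$.
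By~\eqref{eq:couple},
\begin{equation}\label{eq:Qo}
r(Q^\circ)\le\bar r(NM)+k/t .
\end{equation}

\step4 Run this process independently in each of $N'=2N$ blocks. In a given round,
call a family \emph{false} if it satisfies the condition for being critical but
its fragments come from more than one block. The expected number of false families
is at most
\[
\sum_{j=2}^k\frac1{j!}\int_{\text{critical}}\ \sum_{\mathcal J}
(N')^{|\mathcal J|}\prod_{J\in\mathcal J}v_{|J|}(S_J)\,dS_1\cdots dS_j,
\]
where $\mathcal J$ runs over partitions of $\{1,\ldots,j\}$ with $m\ge2$ parts and
$S_J=(S_i)_{i\in J}$. For a critical family,
\[
\prod_{J\in\mathcal J}v_{|J|}(S_J)
\le t^{j-m}\prod_J|J|!\prod_iv_1(S_i)
\le t^{1-m}\,\frac{\prod_J|J|!}{j!}\,v_j(S_1,\ldots,S_j).
\]
The sum of $\prod_J|J|!/j!$ over partitions with $m$ parts is
$\binom{j-1}{m-1}/m!$, as one sees by cutting a permutation into $m$ pieces. So
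the expected number of false families is at most
\begin{equation}\label{eq:false}
N'D\big[(1+N'/t)^{k-1}-1\big]\le2k(N')^2D/t .
\end{equation}

Let $X$ be the observed list, let $B_i$ be the label of block $i$ together with
the positions of its features, and let $\mathcal H$ record the positions of the
families marked in each round. Compare $\mathcal H$ with a process that sees only
$X$ and marks every critical family, false or not, with probability $\lambda$.
Given the past, the divergence of a true round from a round of this process is
$-\log(1-\lambda)\le2\lambda$ per false family. Conditional mutual information is
at most the expected divergence from any law that depends only on $X$. By the
chain rule, \eqref{eq:budget} and~\eqref{eq:false},
\begin{equation}\label{eq:info}
I(\mathcal H;B_1,\ldots,B_{2N}\mid X)\le32k^2N^2/t .
\end{equation}

\step5 Let $\iota(L)$ be $I(\mathcal H;B_1\mid X)$ in the problem with $L$ blocks,
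for the same merging process. We reveal blocks one at a time, as in the pinning
argument of \citet{montanari}. Given $B_1,\ldots,B_{i-1}$, the remaining features
in their relative order form a problem with $2N-i+1$ blocks. The data, labels and
positions of the revealed features carry no further information about that
problem. Thus $I(\mathcal H;B_i\mid X,B_1,\ldots,B_{i-1})\ge\iota(2N-i+1)$.
By~\eqref{eq:info} and the chain rule, some $L\in(N,2N]$ has
$\iota(L)\le32k^2N/t$.

With $L$ blocks, draw $\mathcal H'$ afresh from the conditional law of
$\mathcal H$ given $X$, and apply the best function $d$ for $Q^\circ$ to its final
fragments. This rule uses only $X$. By Pinsker's inequality, $(X,B_1,\mathcal H')$
and $(X,B_1,\mathcal H)$ are within total variation distance $4k\sqrt{N/t}$. The
loss on the first block lies in $[0,k]$, so
\[
R(N)\le R(L)\le r(Q^\circ)+4k^2\sqrt{N/t}.
\]
With~\eqref{eq:Qo} and $t=NM/k^3$, this gives the upper bound.
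\end{proof}

A first consequence is that filters cannot be improved on when $n$ is a small
multiple of $\log N$, even if the blocks have size a small power of $N$.

\begin{mycor}
Suppose that in a Gaussian model all means lie in $[-b,b]$ and all covariance
eigenvalues lie in $[1/b,b]$. Then, whatever the prior,
$R(N)\ge\Rf-5k^4C^{n/4}N^{-1/8}$, where $C=\sqrt2\,b\,e^{b/2}$.
\end{mycor}

\begin{proof}
Since $|x-\mu|^2\ge|x|^2/2-|\mu|^2$, the density of $j$ features at one sample
point is at most $C^j$ times the $\mathcal N(0,2bI)$ density. So the fragmentation
into singletons is $\tau$-spread for $\tau=k^2C^{2n}$. Apply
Theorem~\ref{thm:main} with $M=N/\tau$; the claim is trivial if $M<1$.
\end{proof}

For small blocks there is an explicit fragmentation that can be found by a direct
search.

\begin{mydef}
For $t\ge1$, let $Q_t$ be a partition of the block that maximizes
$\prod_{S\in Q}t\,w(S)$, chosen uniformly among the maximizers with the most
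parts. A set $T$ of features with $2\le|T|\le k$ is \emph{linked} if
\begin{equation}\label{eq:link}
w(T)>t^{|Q|-1}\prod_{S\in Q}w(S)
\quad\text{for every partition $Q$ of $T$ with $|Q|\ge2$.}
\end{equation}
The \emph{fragment rule} finds the connected components formed by the linked sets
in the list. It splits each component of size at most $k$ by the maximization
above, and each larger one into singletons. It then applies the best function $d$
for $Q_t$ to every part. Its risk is $\hat R_t(N)$, and its output under quadratic
loss is $\hat\pi(f)$.
\end{mydef}

For fixed $k$, the rule needs $O(p^k)$ evaluations of $w$ and at most $p$ of $d$.
To evaluate $d$, note that $v^z(S)/w^z(S)$ is the probability that $S$ is a part
of $Q_t$ once it is completed at random to a block with label $z$. Estimating this
from $B$ simulated completions adds at most
$k\sum_z\int\E|\hat v^z-v^z|\,dS\le k2^kB^{-1/2}$ to the separate risk. In the
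conjugate model both $w$ and the completions are given by~\eqref{eq:t}, so the
rule runs in polynomial time.

\begin{mythm}\label{thm:alg}
For any law of a block of size at most $k$, either loss, and any $t\ge1$,
\[
\hat R_t(N)\le r(Q_t)+4k\,4^kN/t,\qquad
R(N)\ge r(Q_t)-5k^3(4^kt/N)^{1/8}.
\]
In particular, $\hat R_{NM}(N)\le R(4^kM^2N)+4k\,4^k/M+5k^3M^{-1/8}$ for every
integer $M\ge1$.
\end{mythm}

\begin{proof}
Merging fragments of $Q_t$ cannot increase the product, so
$v_j\le t^{j-1}\prod_iw(S_i)$. Thus $Q_t$ is $4^kt$-spread with $u=w/\int w$. The
second inequality follows from Theorem~\ref{thm:main}, or is trivial.

Almost surely $0<w<\infty$ on all subsets of a block. Every non-singleton part of
a maximizer with the most parts is then linked, and the product factors over
components. So the rule reproduces $Q_t$ on any block that no linked set joins to
another block. A set of size at most $k$ has at most $2^{k(m-1)}$ partitions into
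$m$ parts. By~\eqref{eq:link}, the expected number of linked sets meeting exactly
$m\ge2$ blocks is at most
\[
N^m\int_{\text{linked}}\ \sum_{|Q|=m}\prod_{S\in Q}w(S)\,dT\le2^kNx^{m-1},
\qquad x=2^kN/t .
\]
We may assume $x\le1/4$, and then $\sum_{m\ge2}mx^{m-1}\le4x$. Each affected block
has loss at most $k$, which gives the first inequality.
\end{proof}

In a Gaussian model the gap between the two bounds closes. For a subset $S$ of a
block, let
\[
H(S)=\sum_{y=0,1}\frac{\rho_y}2\log|2\pi e\,\Sigma_y^S|,\qquad
Q^\alpha=\operatorname*{arg\,max}_Q\Big\{|Q|-\alpha\sum_{S\in Q}H(S)\Big\}.
\]
Since $H$ is submodular, the maximizers are closed under common
refinement~\citep{narayanan}. A tie therefore forces maximizers with different
numbers of parts, which happens for at most $k-1$ values of $\alpha$ per block.
Hence $Q^\alpha$ is almost surely unique for all but countably many $\alpha\ge0$.
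Call these values \emph{regular}. Pick a feature $f$ uniformly from a block whose
law is biased by its size, and let $S(f)$ be the part of $Q^\alpha$ that contains
it. Let $\eta(f)$ be the conditional probability that $Z=1$ given the class means
and covariances of $S(f)$.

\begin{mythm}\label{thm:gauss}
Suppose the following hold:
\begin{enumerate}
\item[(i)] The model is Gaussian, and $k$ and the law of $(Z,K,\theta)$ are fixed.
\item[(ii)] Almost surely, a block cannot be split into two parts that are
uncorrelated in both classes.
\end{enumerate}
Then, as $N\to\infty$:
\begin{enumerate}
\item[(a)] For every sequence $n=n(N)$, the fragment rule with $t=N\log N$
satisfies
\[
\frac1N\,\E\sum_f(\hat\pi(f)-\pi^*(f))^2\to0 .
\]
\item[(b)] If $n\to\infty$ and $n/\log N\to\alpha$ with $\alpha$ regular, then
$N^{-1}\E\sum_f(\pi^*(f)-\eta(f))^2\to0$. Under counting loss,
$R(N)\to\E\min(\eta,1-\eta)$.
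\end{enumerate}
\end{mythm}

\begin{proof}
\step1 Let $t'=N/\log N$. We show that $Q_t=Q_{t'}$ with probability tending to
one, when ties are broken in the same way. By passing to subsequences, assume that
$n$ is constant, or that $n\to\infty$ and $n/\log N\to\alpha\in[0,\infty]$. If $n$
is constant, both partitions consist of singletons with probability tending to
one. By Lemma~\ref{lem:w} the same holds if $\alpha=0$. If $\alpha=\infty$, both
leave the block $A$ whole with probability tending to one, because (ii) and
Fischer's inequality give $\sum_{S\in Q}H(S)>H(A)$ whenever $|Q|\ge2$.

Let $0<\alpha<\infty$, and fix partitions $Q,Q'$ with $|Q|\ne|Q'|$. By
Lemma~\ref{lem:w},
\[
\log\frac{\prod_{S\in Q}Nw(S)}{\prod_{S\in Q'}Nw(S)}
=(|Q|-|Q'|)\log N
+\log\frac{\prod_{S\in Q}p_\theta(S)}{\prod_{S\in Q'}p_\theta(S)}+O_P(\log n).
\]
Given $\theta$, the middle term either vanishes identically or, after centering,
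is asymptotically normal with variance of order $n$. In both cases the left side
exceeds $k\log\log N$ in absolute value with probability tending to one. Then $Q$
and $Q'$ are ranked the same way at $t$ and $t'$. When $|Q|=|Q'|$, the ranking
does not depend on $t$.

\step2 By Step 1, \eqref{eq:couple} and Theorem~\ref{thm:alg},
$\hat R_t(N)-R(N)\to0$. Now (a) follows from~\eqref{eq:pyth}.

\step3 In (b), Lemma~\ref{lem:w} gives $Q_t=Q_{t'}=Q^\alpha$ with probability
tending to one. Let $d_n$ be the best function for $Q^\alpha$ under quadratic
loss, and use it in the last stage of the fragment rule. This rule outputs
$d_n(S(f))$ on all but a vanishing expected fraction of the blocks. Its risk is
$r(Q^\alpha)+o(1)\le R(N)+o(1)$, so by~\eqref{eq:pyth} it approximates $\pi^*$ in
mean square. Finally, $d_n(S(f))$ is the conditional probability that $Z=1$ given
the data of $S(f)$. An infinite sample determines the parameters of $S(f)$ and is
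independent of $Z$ given them. Martingale convergence gives $d_n(S(f))\to\eta(f)$.
\end{proof}

Part (a) also covers the selection of a prescribed number of features, since
ranking by $\hat\pi$ loses at most $2\sum_f|\hat\pi(f)-\pi^*(f)|$ in the posterior
expected number correct. Part (b) says which chains of correlation OBFS can use.
By \citet{chan}, the non-singleton parts of $Q^\alpha$ are the maximal sets $T$
with
\[
\min_{|Q|\ge2}\frac{\sum_{S\in Q}H(S)-H(T)}{|Q|-1}>\frac1\alpha,
\]
where $Q$ runs over partitions of $T$. For example, to first order a pair with
correlation $1/2$ is used jointly from $n\approx7.0\log p$, and ten features with
all correlations $1/2$ from $n\approx4.0\log p$.

In the conjugate model every good feature has a marginal effect, so even $\Rf$
tends to zero as $n\to\infty$. The informative quantity is then the ratio of the
errors. To describe it, draw a block size from the size-biased law of $K$, and
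draw $\sigma^{-2}$ from the gamma law with shape $\delta$ and rate $1$. Draw
$\Sigma_0$ and $\Sigma_1$ independently from the prior conditioned on
$\Sigma_y(1,1)=\sigma^2$. Let
\[
\varphi(\alpha)=\Prob(\text{feature 1 is a singleton of }Q^\alpha).
\]
Then $\varphi(0)=1$, $\varphi(\alpha)<1$ for $\alpha>0$ unless $K\equiv1$, and
$\varphi(\alpha)\to\Prob(K=1)/\E K$ as $\alpha\to\infty$. We also consider a fixed
set of $p$ features with the uniform prior on all partitions into good and bad
blocks, which does not restrict block sizes. Let $R_{\mathrm{unif}}(p)$ be the
expected fraction of errors of OBFS under this prior.

\begin{mythm}\label{thm:conj}
Consider the conjugate model under counting loss, and let $n\to\infty$. Then
$\Rf\sim c\,n^{-1}\log n$ for a constant $c>0$, and the following hold:
\begin{enumerate}
\item[(a)] If $k$ and the law of $K$ are fixed and
$n/\log N\to\alpha\in[0,\infty)$, then $R(N)/\Rf\to\varphi(\alpha)$.
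\item[(b)] For every fixed $\epsilon\in(0,1)$, as $p\to\infty$,
\[
\frac{R_{\mathrm{unif}}(p)}{\Rf}\to
\begin{cases}
1&\text{if }n\le(2-\epsilon)\log p/\log\log p,\\
0&\text{if }n\ge(2+\epsilon)\log p/\log\log p.
\end{cases}
\]
\end{enumerate}
\end{mythm}

\begin{proof}
Put $a_n=n^{-1}\log n$. For one feature, let
$\hat\vartheta_y=(\hat\mu_y,\hat\sigma_y)$ be the maximum likelihood estimate of
its mean and standard deviation in class $y$. The prior density of these
parameters is
\[
h(\mu,\sigma)\propto\sigma^{-\delta-2}\exp\{-(1+\nu\mu^2)/(2\sigma^2)\}.
\]
Call the feature \emph{quiet} if
$|\hat\vartheta_1-\hat\vartheta_0|\le C\sqrt{a_n}\min(\hat\sigma_0,\hat\sigma_1)$,
where the constant $C$ is large enough for Lemma~\ref{lem:quiet}. Since
$\Rf=\frac12\int\min(\ell_0,\ell_1)$, the first claim is Lemma~\ref{lem:quiet}(iv).

\step1 For (a), Theorem~\ref{thm:alg} with $t=Nn^{\pm16}$ has errors
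$O(n^{-2})=o(a_n)$. So it suffices to show that $r(Q_t)/\Rf\to\varphi(\alpha)$
whenever $\log t\sim\log N$. Fragments with two or more features contribute
$o(a_n)$ to $r(Q_t)$: label them good unless all their features are quiet, and use
Lemma~\ref{lem:quiet}(i) and (iii). Singletons contribute
$\frac12\int\min(\psi_{0,n}\ell_0,\psi_{1,n}\ell_1)$. Here $\psi_{z,n}(x)$ is the
probability that feature 1 is a singleton of $Q_t$, given its data $x$ and label
$z$, with $K$ size-biased.

Take any sequence of quiet $x$ with $\hat\vartheta_0\to(\mu,\sigma)$. The other
features are generated by regression on feature 1, with parameters independent of
$x$. So the class sample moments of the block converge to parameters drawn from
the prior for label $z$, conditioned on feature 1 having parameters $(\mu,\sigma)$
in both classes. With $H$ evaluated at this limit, Laplace's method gives
$\ell_1(S)=e^{-nH(S)+o_P(n)}$. Also $\ell_0(S)$ is at most the likelihood
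maximized separately in each class, which has the same form. Hence
$n^{-1}\log w(S)\to-H(S)$.

The limiting correlation matrices (one if $z=0$, two if $z=1$) have a positive
density. For $\alpha>0$, the objectives of two distinct partitions differ by a
non-constant analytic function of these matrices. So $Q^\alpha$ is almost surely
unique, as it also is for $\alpha=0$. Therefore $\psi_{z,n}(x)$ tends to the
conditional probability $\psi_z(\sigma)$ that feature 1 is a singleton of
$Q^\alpha$. Since the sequence was arbitrary, the convergence is locally uniform
and $\psi_z$ is continuous. Correlation matrices near $I$ give singletons, so
$\psi_0>0$. By Lemma~\ref{lem:quiet}(iv), the ratio tends to
$\int\psi_1h^2\sigma^2/\int h^2\sigma^2$. Under the density proportional to
$h^2\sigma^2$, the variable $\sigma^{-2}$ is gamma with shape $\delta$ and rate
$1$. This proves (a).

\step2 For (b), we generate the uniform prior by the urn method of \citet{stam}.
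Draw $N$ with $\Prob(N=j)\propto2^jj^p/j!$, label $N$ urns by fair coins, and place
the features independently and uniformly in the urns. A labeled partition with $b$
blocks gets probability proportional to $2^{-b}\sum_{j\ge b}2^j/(j-b)!=e^2$, as
required. The ratio of successive weights is $2(1+1/j)^p/(j+1)$. For large $p$,
this is at least $2$ when $j\le p/(2\log p)$ and at most $1/2$ when
$j\ge2p/\log p$. So, for some $c'>0$, outside probability $e^{-c'p/\log p}$,
\begin{equation}\label{eq:N}
p/(3\log p)\le N\le3p/\log p .
\end{equation}

\step3 Suppose $n\le(2-\epsilon)\log p/\log\log p$. Reveal $N$, assumed to
satisfy~\eqref{eq:N}, and the label and Wishart matrices of every urn. The
features are then independent, with a Gaussian density $g_j$ in urn $j$. The risk
becomes $\int\min(\bar g_0,\bar g_1)$, where $\bar g_z$ is $1/N$ times the sum of
$g_j$ over urns with label $z$. Note that $\E\bar g_z=\ell_z/2$.

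We use a soft covering argument in the manner of \citet{wyner}. We have
$\sup g_j^2\le|W|$, with $|W|$ replaced by the product over the two classes for a
good urn, and $\E|W|\le(n+\delta)^n$. So $\sup g_j\le U=(e(n+\delta))^{n/2}$
outside probability $e^{-n}$. Drop the urns where this fails. The remaining
average has variance at most $U\ell_z(x)/N$ at each $x$. Let $\mathcal B$ be the
centered ball of radius $b\sqrt n$, whose volume is $e^{O(n)}$ for fixed $b$. By
the Cauchy--Schwarz inequality,
\[
\E\int_{\mathcal B}|\bar g_z-\ell_z/2|
\le2e^{-n}+\sqrt{U\operatorname{vol}(\mathcal B)/N}
\le2e^{-n}+p^{-\epsilon/4+o(1)}=o(a_n).
\]
By Lemma~\ref{lem:quiet}(i) and (ii), the complement of $\mathcal B$ carries an
arbitrarily small share of $\int\min(\ell_0,\ell_1)$ when $b$ is large. Thus
$R_{\mathrm{unif}}(p)\ge(1-o(1))\Rf$, while $R_{\mathrm{unif}}(p)\le\Rf$ always.

\step4 Suppose $n\ge(2+\epsilon)\log p/\log\log p$. Put
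\begin{equation}\label{eq:s}
s=\lfloor(\log p)^{1-\beta}\rfloor,\qquad\tau=s^{(1-6\beta)n/2},
\end{equation}
with $\beta>0$ so small that $\tau\ge p^{1+\epsilon/4}$ for large $p$. Call a set
$T$ of $s$ features \emph{certified} if
$\ell_1(T)>\tau^{|Q|-1}\prod_{S\in Q}\ell(S)$ for all partitions $Q$ of $T$ with
$|Q|\ge2$. Select $f$ if it is not quiet, or if it lies in a certified set with a
feature that is not quiet. We show that this rule has risk $o(a_n)$.

By Step 2, $\E N^{-j}\le2(3\log p/p)^j$ for $j\le s$. The true blocks induce a
given partition $Q$ on $T$ with probability at most $\E N^{-(s-|Q|)}$. The data of
$T$ then have density $\prod_{S\in Q}\ell(S)$, so for $|Q|\ge2$ the set is
certified with probability at most $\tau^{1-|Q|}$. Summing over $T\ni f$ and $Q$,
the probability that $f$ lies in a certified set meeting another block is at most
\[
2(3s\log p)^s\,p/\tau=p^{1+o(1)}/\tau=o(a_n).
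\]
Otherwise a bad $f$ is selected only if some feature in its block is not quiet.
The expected size of that block is $O(\log p)$, so this has probability
$O(n^{-3}\log p)=o(a_n)$.

Now let $f$ be good. By~\eqref{eq:N}, its block has fewer than $s$ features with
probability $o(1)$, independently of its data. On that event, $f$ is missed with
probability $O(a_n)$. Off that event, fix an $s$-subset $T\ni f$ of the block.
Then $f$ is missed only if it is quiet and either $T$ is not certified or a second
given feature of $T$ is quiet. By Lemma~\ref{lem:cert} and
Lemma~\ref{lem:quiet}(iii), this has probability $o(a_n)$.
\end{proof}

We now prove the four lemmas. The first adapts the entropy proof of Bregman's
theorem by \citet{radha}. For related bounds on permutation mixtures, see
\citet{hnw}.

\begin{mylem}\label{lem:shuffle}
Let $\xi$ be a law on a space $\mathcal X$, and let $P$ be a law on
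$\mathcal X^m$. Suppose that the marginal of $P$ on each
$J\subseteq\{1,\ldots,m\}$ has a density $g_J$ relative to $\xi^J$, with
$g_J\le c$ if $|J|=1$ and $g_J\le t^{|J|-1}$ if $|J|\ge2$. Pool the entries of $L$
independent draws from $P$ into an unordered collection. Its divergence from the
collection of $mL$ independent draws from $\xi$ is at most
$Lm\log c+2m\sqrt{mtL}$.
\end{mylem}

\begin{proof}
Let $g$ be the density of $P$. Write the draws as the rows $U_i$ of an array, and
permute columns $2,\ldots,m$ independently and uniformly. The density $F$ of the
result relative to $\xi^{mL}$ is the average of $\prod g(\text{row})$ over the
$(L!)^{m-1}$ ways to reassemble rows. By data processing, it suffices to bound
$\E\log F$. The true assembly has posterior probability
$\prod_ig(U_i)/((L!)^{m-1}F)$.

Now guess the assembly one row at a time, completing the $i$th entry of column 1
by unused entries with probability proportional to $g$. Abandon the guess if all
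weights vanish. This returns the true assembly with probability
$\prod_ig(U_i)/((L!)^{m-1}\prod_iD_i)$, where
\[
D_i=r^{1-m}\sum_{i_2,\ldots,i_m\ge i}g(U_{i,1},U_{i_2,2},\ldots,U_{i_m,m}),
\qquad r=L-i+1 .
\]
The ratio of the guessing probability to the posterior probability is
$F/\prod_iD_i$, and it has mean at most one. By Jensen's inequality,
$\E\log F\le\sum_i\log\E D_i$.

Group the terms of $D_i$ by the partition $\mathcal J$ that records which of
$i,i_2,\ldots,i_m$ coincide. Each group has at most $r^{|\mathcal J|-1}$ terms,
with mean $\int g\prod_{J\in\mathcal J}g_J\,d\xi^m\le c^mt^{m-|\mathcal J|}$. In
building $\mathcal J$, each index starts a new part or joins one of at most $m$
earlier parts. Hence
\[
\E D_i\le c^m\sum_{\mathcal J}(t/r)^{m-|\mathcal J|}\le c^m(1+mt/r)^m .
\]
Finish with $\log(1+x)\le\sqrt x$ and $\sum_{r\le L}r^{-1/2}\le2\sqrt L$.
\end{proof}

\begin{mylem}\label{lem:w}
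Assume Condition (i) of Theorem~\ref{thm:gauss}. Let $p_\theta(S)$ be the
likelihood of a subset $S$ of a block at the block's own parameters. As
$n\to\infty$, $\log w(S)=\log p_\theta(S)+O_P(\log n)$. In particular,
$n^{-1}\log w(S)\to-H(S)$ in probability.
\end{mylem}

\begin{proof}
Fix the block size and the positions of $S$. We have
$w(S)=\int p_{\theta'}(S)\,\Lambda(d\theta')$ for a finite measure $\Lambda$ on the
parameter space of $S$, whose dimension we call $d$. This measure dominates a
positive multiple of the law of the true parameter. The mean of $w(S)/p_\theta(S)$
is bounded, so Markov's inequality gives the upper bound.

For the lower bound, tile the parameter space by cubes of side $1/n$. A bounded
set meets $O(n^d)$ cubes. So, with probability tending to one, the true parameter
lies in a cube of $\Lambda$-mass at least $n^{-d-1}$. On that cube the
log-likelihood has gradient $O_P(n)$, and hence varies by $O_P(1)$. The last claim
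is the law of large numbers.
\end{proof}

\begin{mylem}\label{lem:quiet}
In the conjugate model, if $C$ is large enough, then as $n\to\infty$:
\begin{enumerate}
\item[(i)] A bad feature is quiet with probability at least $1-n^{-3}$.
\item[(ii)] Given the data of its block in either one class, a good feature is
quiet with probability $O(a_n)$, uniformly in those data.
\item[(iii)] Two given features of a good block are both quiet with probability
$o(a_n)$.
\item[(iv)] Let $0\le\psi_{z,n}\le1$. Suppose that
$\psi_{z,n}(x)-\psi_z(\hat\sigma_0)\to0$ uniformly over quiet $x$ with
$\hat\vartheta_0$ in any compact set, where $\psi_0>0$ and $\psi_1$ are continuous.
Then
\[
\frac1{a_n}\int\min(\psi_{0,n}\ell_0,\psi_{1,n}\ell_1)\,dx\to
\frac{\sqrt2\,\pi}{\rho_0\rho_1}\int\psi_1h^2\sigma^2\,d\mu\,d\sigma .
\]
\end{enumerate}
\end{mylem}

\begin{proof}
Let $\vartheta_y=(\mu_y,\sigma_y)$ be the true parameters. Normal and chi-square
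tail bounds give $|\hat\vartheta_y-\vartheta_y|\le C_0\sigma_y\sqrt{a_n}$ outside
probability $n^{-3}/2$, for a constant $C_0$. This proves (i).

For (ii), condition on class 0, say. If the feature is quiet and
$\hat\vartheta_1$ is this accurate, then $\vartheta_1$ lies in a disc of radius
$O(\hat\sigma_0\sqrt{a_n})$ about $\hat\vartheta_0$. Since $\sigma^2h$ is bounded,
the disc has prior mass $O(a_n)$.

For (iii), the mean of the first feature and the two standard deviations have a
locally bounded joint prior density. So if both class-0 estimates lie in a fixed
compact set, the same argument gives conditional probability $O(a_n^{3/2})$. By
(ii) and tightness, the other case contributes an arbitrarily small multiple of
$a_n$ when the compact set is large.

For (iv), parts (i) and (ii) likewise let us restrict to quiet $x$ with
$\hat\vartheta_0$ in a large compact rectangle. There, by Laplace's method,
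$\ell_0$ and $\ell_1$ are within constant factors of $n^{-1}$ and $n^{-2}$ times
their maximized likelihoods. A Taylor expansion gives, uniformly,
\[
\frac{\ell_0}{\ell_1}=n^{1+o(1)}e^{-\Delta},\qquad
\Delta=\frac{n\rho_0\rho_1}{2\hat\sigma_0^2}
\big[(\hat\mu_1-\hat\mu_0)^2+2(\hat\sigma_1-\hat\sigma_0)^2\big].
\]
The integral is the mean of $\min(\psi_{0,n}\ell_0/\ell_1,\psi_{1,n})$ under
$\ell_1$. Under this law, $\hat\vartheta_0$ and $\hat\vartheta_1$ are independent,
with densities converging locally uniformly to $h$. Given $\hat\vartheta_0$, the
ellipse $\Delta\le\log n$ has area $\sqrt2\,\pi\hat\sigma_0^2a_n/(\rho_0\rho_1)$
and lies in the quiet region, whose area is $O(a_n)$. For any fixed $\zeta>0$, the
minimum is eventually $\psi_{1,n}$ where $\Delta\le(1-\zeta)\log n$, and is $o(1)$
where $\Delta\ge(1+\zeta)\log n$. The region between has area $O(\zeta a_n)$. Let
$\zeta\to0$.
\end{proof}

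\begin{mylem}\label{lem:cert}
Let $p\to\infty$ and $n\ge\log p/\log\log p$, and define $s$ and $\tau$
by~\eqref{eq:s} with $0<\beta<1/6$. If $T$ consists of $s$ features of a good
block, then the probability that a given feature of $T$ is quiet and $T$ is not
certified is $o(a_n)$.
\end{mylem}

\begin{proof}
Put $d=\lceil s^{1-\beta}\rceil$, and note that $s\log n=o(n)$. For disjoint
non-empty $S,V\subset T$, let
$i(S;V)=\log[\ell_1(S\cup V)/(\ell_1(S)\ell_1(V))]$. We first show that
\begin{equation}\label{eq:gamma}
i(\{f\};U)\ge\gamma=(1-5\beta)\frac n2\log s
\quad\text{for all }U\subset T\text{ with }|U|=d\text{ and }f\in T\setminus U,
\end{equation}
outside two events of probability $o(1)$, each determined by one class.
By~\eqref{eq:t}, a class with $n'$ points contributes
\begin{equation}\label{eq:pred}
\log\frac{c_d}{c_0}-\frac12\log|I+Y_UY_U^T|
-\frac{n'+\delta+d}2\log(1+q)+\frac{n'+\delta}2\log(1+|Y_f|^2),
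\end{equation}
where $q=Y_f^T(I+Y_UY_U^T)^{-1}Y_f$. Also by~\eqref{eq:t}, $|Y_f|^2$ and $q$ are
distributed as ratios $\chi^2_{n'}/\chi^2_\delta$ and
$\chi^2_{n'}/\chi^2_{\delta+d}$. A union bound gives
$n/\log^2s\le|Y_f|^2\le ns^{4/\delta}$ for all $f\in T$ with probability $1-o(1)$.
Chernoff bounds give
\[
\Prob(q>2ns^{3\beta}/d)\le e^{-c'n}+(es^{-3\beta})^{d/2}
\]
for some $c'>0$, and there are at most $s(es^\beta)^d$ pairs $(f,U)$. So
$1+q\le3ns^{4\beta-1}$ for all pairs with probability $1-o(1)$. On these events
the first two terms of~\eqref{eq:pred} are at least $-O(d\log n)=-o(n)$, by the
formula for $c_d$ and Hadamard's inequality. Thus~\eqref{eq:pred} is at least
$(1-4\beta-o(1))(n'/2)\log s$, which proves~\eqref{eq:gamma}. By
Lemma~\ref{lem:quiet}(ii), the given feature is quiet while one of the two
exceptional events occurs with probability $o(a_n)$.

When $|V|\ge d$, let $f$ be the first element of $S$ and $U$ the first $d$ elements
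of $V$. Under $\ell_1$, each of
\[
e^{-i(S;V)},\qquad e^{i(\{f\};U)-i(S;V)},\qquad\ell(S)/\ell_1(S)
\]
is a likelihood ratio and has mean one. By Markov's inequality, all of them are at
most $e^n$, for all $S$ and $V$, outside probability $3^{s+1}e^{-n}=o(a_n)$.

Assume this and~\eqref{eq:gamma}. Let $S_1,\ldots,S_j$ partition $T$, with $j\ge2$
and sizes in decreasing order. The first $b=\lceil jd/s\rceil$ parts contain at
least $d$ features, and $b-1\le2(j-1)d/s$. Adding the parts one at a time,
\[
\log\frac{\ell_1(T)}{\prod_r\ell(S_r)}
\ge\sum_{r=2}^ji(S_r;S_1\cup\cdots\cup S_{r-1})-jn
\ge(j-1)\big[(1-2d/s)\gamma-3n\big].
\]
For large $p$ this exceeds $(j-1)\log\tau$, so $T$ is certified.
\end{proof}

\section{Conclusion}

The risk of OBFS with many features is determined by one block. Dependence is
useful when it is strong enough to distinguish a group from the spurious groups
among $N$ blocks, and averaging over weaker candidates adds asymptotically
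nothing. For fixed Gaussian priors with bounded blocks, this makes the best filter
asymptotically optimal when $n=o(\log p)$. On the scale $n\asymp\log p$, OBFS
resolves the marker families of \citet{fd20} piece by piece, in the order given by
$Q^\alpha$, and a polynomial search does the same.

These results concern average errors under a correctly specified prior. They do
not address exact recovery of the good features or robustness to the prior. The
constants in Theorems~\ref{thm:main} and~\ref{thm:alg} are not optimized, and the
fragment rule is practical only for small $k$. For large blocks,
Theorem~\ref{thm:main} gives the risk but no efficient rule, and the rule in
Theorem~\ref{thm:conj}(b) takes quasi-polynomial time. We do not know whether a
polynomial-time rule can reach the threshold $2\log p/\log\log p$.

\end{document}
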